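# Singular and Absolutely Continuous Limits of the Robbins-Monro Approximation

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Let $M$ be a real function with a single root, which we place at $0$. An observation at the point $x$ returns $M(x)$ plus a centred error of variance $\sigma^2(x)$. The procedure of Robbins and Monro ([1]) starts from a number $X_1$ and puts

$$X_{n+1}=X_n-\frac1n\bigl(M(X_n)+Y_n\bigr),\tag{1}$$

where $Y_n$ is the error at $X_n$. Blum ([2]) gave conditions under which $X_n\to0$ almost surely.

For $0<\alpha=M'(0)<\frac12$, Major and Révész ([3]) proved that $n^\alpha X_n$ converges almost surely to a random variable $Z$. For smooth $M$ they expanded $X_n$ as a polynomial in $n^{-\alpha}Z$ plus an asymptotically normal remainder. This expansion assumes that the variance is continuous at the root and that the squared errors are uniformly integrable there. It leaves the distribution of $Z$ undetermined.

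Zhang ([4]) gave a multidimensional form of the convergence theorem. Maulik, Roy and Sadhukhan ([5]) applied the expansion to generalized elephant random walks, and listed the properties of the limit law as Open Problem 2.12. For the ordinary elephant walk, Guérin, Laulin and Raschel ([6]) obtained a density from a fixed-point equation.

Since the remainder is asymptotically normal, one might expect the hypotheses of [3] to force $Z$ to have a density. We show that they do not, even for linear $M$, and we find the threshold. Suppose, for example, that $M$ is twice differentiable at $0$, that $\sigma^2(x)=1+O(\log^{-p}(1/|x|))$, and that $Y^2\log^p(e+|Y|)$ has bounded conditional expectation.

- If $p>\frac12$, then $Z$ has a density.
- If $p=\frac12$, then $Z$ can be continuous and singular. This happens with errors $\pm\sigma(x)$, and also with errors of constant variance.

More generally, we determine the smallest Hausdorff size that a set carrying $Z$ can have, up to a constant in an exponent. We also prove that for normal errors, continuity and positivity of the variance at the root suffice for a density. So the first two moments of the errors do not determine the type of the limit law.

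Square integrability conditions of our kind are classical for Riesz products ([7]), quasiconformal maps ([8]) and elliptic measure ([9]). Fabes and Kenig ([10]) found singular transition probabilities for diffusions with continuous coefficients depending on time and place. Gurel-Gurevich, Peres and Zeitouni ([11]) concentrated a random walk by controlling its variance. Our examples borrow the idea of variance control and the lacunary test sums used for Riesz products. In (1), however, the error law may not depend on time, and Theorem 4 shows that this restriction matters. The last step in the proof of that theorem follows the method of [12, 13].

## 2. Results

We use the following conditions. Let $\mathcal F_n$ be the $\sigma$-field of the past before $Y_n$ is observed.

**Condition 1.** Given $\mathcal F_n$, the law of $Y_n$ is $H(\cdot\,|X_n)$, where $H$ is a Markov kernel with mean $0$ and bounded variance $\sigma^2(x)$.

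**Condition 2.** $M$ is a Borel function, $|M(x)|/(1+|x|)$ is bounded, and $\inf_{\delta\le|x|\le1/\delta}xM(x)>0$ for $0<\delta<1$.

**Condition 3.** $M(0)=0$, $M'$ exists near $0$, $M''(0)$ exists, and $0<\alpha=M'(0)<\frac12$.

Under these conditions, Theorem 2 of [3] says that the finite limit $Z=\lim n^\alpha X_n$ exists almost surely.

A *modulus* is a nondecreasing function $\omega:(0,\infty)\to(0,\frac12]$ with $\omega(0+)=0$.

**Condition 4.** For all small $t>0$ and all $|x|\le t$,

$$|\sigma^2(x)-1|\le\omega(t),\qquad \int_{|y|>1/t}y^2\,H(dy|x)\le\omega(t).\tag{2}$$

The value $\sigma^2(0)=1$ is a choice of scale. With this choice, the continuity and uniform integrability assumed in [3] imply Condition 4 for some modulus.

For $0<r\le1$ and $c>0$ put

$$\Omega(r)=\int_r^1\frac{\omega(t)^2}{t}\,dt,\qquad h_c(r)=re^{c\,\Omega(r)}.$$

A set is *$h_c$-null* if, for every $\eta\in(0,1)$, it can be covered by countably many intervals $I$ of lengths in $(0,\eta)$ with $\sum h_c(|I|)<\eta$. Such a set has Lebesgue measure zero.

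We begin with a lower bound for the size of the sets that $Z$ can charge.

**Theorem 1.** *There is a constant $C=C(\alpha)$ such that, under Conditions 1–4, $P(Z\in A)=0$ for every $h_C$-null Borel set $A$. In particular, $Z$ charges no Borel set of Hausdorff dimension less than $1$. If*

$$\int_0^1\frac{\omega(t)^2}{t}\,dt<\infty,\tag{3}$$

*then $Z$ has a density.*

The next two theorems show that (3) cannot be weakened in either half of (2), even when the other half holds with right-hand side zero.

Let $\mathcal U(\omega)$ consist of the functions $u$ with $u(0)=0$ which, for $x\ne0$, are infinitely differentiable and satisfy $0\le u(x)\le\omega(|x|)$. These functions are continuous on $\mathbb R$. Give $\mathcal U(\omega)$ the topology of uniform convergence of each derivative on compact subsets of $\mathbb R\setminus\{0\}$. It is then completely metrizable.

**Theorem 2.** *Let $M(x)=\alpha x$ with $0<\alpha<\frac12$, let $X_1\neq0$ be fixed, and let $\omega$ be a modulus for which (3) fails. Let the error at $x$ take the values $\pm\sqrt{1-u(x)}$ with equal probabilities. Then for all $u$ in a dense $G_\delta$ subset of $\mathcal U(\omega)$, the law of $Z$ is carried by an $h_c$-null set, where $c=c(\alpha)>0$. In particular, it is singular.*

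**Theorem 3.** *Let $M$, $X_1$ and $\omega$ be as in Theorem 2. There are symmetric errors with at most four values, with $\sigma^2(x)=1$ for every $x$, and satisfying Conditions 1 and 4, for which the law of $Z$ is carried by an $h_c$-null set, where $c=c(\alpha)>0$. For $\omega(t)=\frac12\log^{-1/2}(e+1/t)$ these errors satisfy*

$$\sup_x\int y^2\sqrt{\log(e+|y|)}\;H(dy|x)<\infty.$$

Both examples meet the assumptions of [3] on $M$ and on the errors. They show that only the constant in Theorem 1 can be improved. We do not determine its best value.

The situation is different for normal errors.

**Theorem 4.** *Assume Conditions 1–3. If each $H(\cdot\,|x)$ is normal and $\sigma^2(x)\to\sigma^2(0)=1$ as $x\to0$, then $Z$ has a density.*

Thus every singular limit in Theorem 2 becomes absolutely continuous when the two-point errors are replaced by normal errors with the same variances.

## 3. Lemmas

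Put

$$a_n=\frac{\Gamma(n)}{\Gamma(n-\alpha)},\qquad b_n=\frac{a_{n+1}}n,\qquad v_n=r_n^2=\sum_{j\ge n}b_j^2 .$$

Then $a_{n+1}(1-\alpha/n)=a_n$, the sequence $a_n$ increases, and $b_n$ decreases. Moreover,

$$a_n\sim n^\alpha,\qquad v_n\sim\frac{n^{2\alpha-1}}{1-2\alpha},\qquad \frac1{Cn}\le\frac{b_n^2}{v_n}\le\frac1n .$$

The last inequality follows from $b_j\ge nb_n/j$ for $j\ge n$.

The letter $C$ denotes constants depending at most on $\alpha$, while $K$ may depend on the process. We write $E_n=E(\cdot\,|\mathcal F_n)$. Let $\gamma_v$ be the centred normal density of variance $v$, and let $T_v$ be convolution with $\gamma_v$.

Our first lemma shows that deviations from normality at different scales add up in squares.

**Lemma 1.** *Let $m\ge4$, and let $W_{n+1}=W_n+b_nD_n$ $(n\ge m)$ be an adapted sequence. Suppose that for some numbers $\delta_n\in[n^{-1/2},1]$,*

$$|E_nD_n|\le\frac{\delta_n}{\sqrt n},\qquad |E_nD_n^2-1|\le\delta_n,\qquad E_n\Bigl[D_n^2\min\Bigl(1,\frac{|D_n|}{\sqrt n}\Bigr)\Bigr]\le\delta_n.\tag{4}$$

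*Then $W_n$ converges almost surely. If $\nu$ is the law of its limit and $2^{-k}<r_m$, then*

$$2^k\sum_I\nu(I)^2\le\frac C{r_m}\exp\Bigl(C\sum_{n\ge m,\ r_n>2^{-k}}\frac{\delta_n^2}n\Bigr),$$

*where $I$ runs over the dyadic intervals of length $2^{-k}$.*

*Proof.* Splitting $D_n$ into its conditional mean and a martingale difference gives convergence to a limit $W_\infty$, with

$$E_n(W_\infty-W_n)^2\le Cv_n.\tag{5}$$

Let $\mu_n$ be the law of $W_n$ and put $f_n=T_{v_n}\mu_n$. Norms and inner products in this proof are those of $L^2(\mathbb R)$.

We use Lindeberg's replacement method. For $g\in L^2$ put $F=T_{v_{n+1}}g$ and $g_n=T_{v_n/2}g$. If $\zeta$ is an independent standard normal variable, then

$$\langle f_{n+1}-f_n,g\rangle=E\bigl[F(W_n+b_nD_n)-F(W_n+b_n\zeta)\bigr].$$

We have $F=T_sg_n$ with $v_n/4\le s\le v_n/2$, and $\gamma_s+r_n|\gamma_s'|\le C\gamma_{v_n}$. Hence

$$|F'|\le CT_{v_n}|g_n'|,\qquad |F''|+r_n|F'''|\le CT_{v_n}|g_n''|.$$

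Let $g_n^*$ be the uncentred Hardy-Littlewood maximal function of $g_n''$, so that $\|g_n^*\|\le C\|g_n''\|$. Averaging commutes with convolution. Therefore the mean of $|F''|+r_n|F'''|$ over any segment with endpoint $w$ is at most $CT_{v_n}g_n^*(w)$, and so is $|F''(w)|$. Taylor's formula with integral remainder, used to both second and third order, gives

$$\Bigl|F(w+d)-F(w)-dF'(w)-\frac{d^2}2F''(w)\Bigr|\le Cd^2\min\Bigl(1,\frac{|d|}{r_n}\Bigr)T_{v_n}g_n^*(w).$$

Apply this with $d=b_nD_n$ and $d=b_n\zeta$. By (4) and the identity $E\,T_{v_n}\psi(W_n)=\langle f_n,\psi\rangle$,

$$|\langle f_{n+1}-f_n,g\rangle|\le C\frac{\delta_n}{\sqrt n}\|f_n\|\cdot b_n\bigl(\|g_n'\|+r_n\|g_n''\|\bigr).\tag{6}$$

For every real $\lambda$,

$$\sum_nb_n^2\lambda^2(1+v_n\lambda^2)e^{-v_n\lambda^2/2}\le4\int_0^\infty\lambda^2e^{-v\lambda^2/4}\,dv\le16 .$$

By Plancherel's theorem, $\sum_n b_n^2(\|g_n'\|^2+v_n\|g_n''\|^2)\le16\|g\|^2$. Sum (6), apply the Cauchy-Schwarz inequality, and take the supremum over $\|g\|\le1$. The result is

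$$\|f_N-f_m\|^2\le C\sum_{n=m}^{N-1}\frac{\delta_n^2}n\|f_n\|^2.$$

Since $\|f_m\|^2\le1/r_m$, Gronwall's inequality yields

$$\|f_N\|^2\le\frac2{r_m}\exp\Bigl(C\sum_{n=m}^{N-1}\frac{\delta_n^2}n\Bigr).\tag{7}$$

Let $N$ be the first index with $r_N\le2^{-k}$, so that $r_N\ge2^{-k-1}$. Number the dyadic intervals $I_i$ of length $2^{-k}$ consecutively. On $I_i$ we have $f_N\ge2^k\mu_N(I_i)/C$. Thus $2^k\sum_i\mu_N(I_i)^2\le C\|f_N\|^2$. By (5) and Chebyshev's inequality,

$$\nu(I_i)\le C\sum_j\frac{\mu_N(I_j)}{1+(i-j)^2}.$$

Young's inequality and (7) finish the proof. ∎

The second lemma goes in the opposite direction. In it the variance is allowed to depend on time.

**Lemma 2.** *Suppose that (3) fails, and put $c=(1-2\alpha)/20000$. Let $m\ge4$, $\rho,R>0$ and $0<\eta<1$. Let $\xi_m,\xi_{m+1},\dots$ be independent symmetric signs, independent of a random variable $W_m$. One can choose $u_n\in[0,\omega(\rho/(2a_n))]$ as a function of $n$ and $W_n$, and finitely many open intervals $I$ with $\sum h_c(|I|)<\eta$, with the following property. If $G$ is the union of these intervals, the limit of*

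$$W_{n+1}=W_n-b_n\sqrt{1-u_n}\;\xi_n\qquad(n\ge m)$$

*satisfies $P(W_\infty\in[-R,R]\setminus G)<\eta$.*

*Proof.* Put $\beta=1/(1-2\alpha)$ and

$$\lambda_k=16^k,\qquad\varepsilon_k=\omega(\lambda_k^{-\beta}),\qquad J_k=\{n:\ 1<\lambda_k^2v_{n+1}\le2\}.$$

The sets $J_k$ are disjoint, and $\sum_{n\in J_k}\lambda_k^2b_n^2\to1$. On $J_k$ the number $a_n$ is of order $\lambda_k^{2\alpha\beta}$. We can therefore take $k_0$ so large that, for $k\ge k_0-1$, the set $J_k$ is a nonempty subset of $[m,\infty)$, the preceding sum is at most $2$, and $\varepsilon_k\le\omega(\rho/(2a_n))$ on $J_k$.

For $k_1>k_0$ define

$$u_n=\varepsilon_k\mathbf 1\{\cos\lambda_kW_n>0\}\qquad(n\in J_k,\ k_0\le k\le k_1),$$

and put $u_n=0$ otherwise. With sums over $k_0\le k\le k_1$, let

$$V=\sum\varepsilon_k^2,\qquad S(w)=\sum\varepsilon_k\cos\lambda_kw,\qquad S_n=T_{v_n}S .$$

We shall let $k_1\to\infty$, and the implied constants below do not depend on $k_1$. Since $\omega$ is monotone and $\log16<3$,

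$$\Omega(1/\lambda_{k_1})\le\Omega(\lambda_{k_1+1}^{-\beta})\le3\beta V+O(1).\tag{8}$$

In particular, $V\to\infty$.

We first show that $S(W_\infty)$ is large. For every real $\lambda$,

$$E_n\cos\lambda W_{n+1}=\Bigl(e^{-\lambda^2b_n^2/2}+\tfrac12u_n\lambda^2b_n^2\Bigr)\cos\lambda W_n+\vartheta\lambda^4b_n^4,\qquad|\vartheta|\le1.\tag{9}$$

As $\sum_j\lambda_j^4e^{-\lambda_j^2v/2}\le Cv^{-2}$, it follows that

$$E_nS_{n+1}(W_{n+1})-S_n(W_n)=\tfrac12u_nb_n^2\sum_j\varepsilon_j\lambda_j^2e^{-\lambda_j^2v_{n+1}/2}\cos\lambda_jW_n+O(n^{-2}).\tag{10}$$

Sum (10) over $n$. The terms with $n\in J_k$ and $j\ne k$ have total absolute value at most

$$\sum_{j\ne k}\varepsilon_j\varepsilon_k\,256^{j-k}\exp\bigl(-\tfrac12 256^{j-k}\bigr)\le\frac V{250}.$$

The terms with $j=k$ contribute at least $(2e)^{-1}\sum\varepsilon_k^2U_k$, where

$$U_k=\sum_{n\in J_k}\lambda_k^2b_n^2(\cos\lambda_kW_n)^+\in[0,2].$$

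Let $l=1+\max J_{k-1}$, so that $\lambda_k^2v_l\to256$ as $k\to\infty$. For $n\in J_k$ and $\lambda\in\{\lambda_k,2\lambda_k\}$, iteration of (9) gives

$$|E_l\cos\lambda W_n|\le e^{-\lambda^2(v_l-v_n)/2}+\lambda^2v_l(\varepsilon_k+\lambda^2b_l^2)\le e^{-100}+o(1)\qquad(k\to\infty).$$

Also $(\cos y)^+\ge\frac14+\frac12\cos y+\frac14\cos2y$. Hence $E_lU_k\ge\frac15$, provided $k_0$ was chosen large enough. It follows that $\sum\varepsilon_k^2U_k$ is at least $V/5$ plus a sum of martingale differences whose variance is at most $4\sum\varepsilon_k^4\le V$.

Since $v_{n+1}\ge v_n/2$, the martingale part of $S_n(W_n)$ has variance at most

$$\sum_nb_n^2\sup|S_{n+1}'|^2\le\int_0^\infty\Bigl(\sum_j\varepsilon_j\lambda_je^{-\lambda_j^2v/4}\Bigr)^2dv=4\sum_{j,k}\frac{\varepsilon_j\varepsilon_k\lambda_j\lambda_k}{\lambda_j^2+\lambda_k^2}\le3V.$$

Finally, $S_m=O(1)$ and $S_n(W_n)\to S(W_\infty)$. As $\frac1{10e}-\frac1{250}>\frac1{40}$, Chebyshev's inequality gives

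$$P\bigl(S(W_\infty)>V/40\bigr)\to1\qquad(k_1\to\infty).\tag{11}$$

Next we show that $S$ is large only on a small set. For $|x|\le1$ we have $e^{ax}\le\cosh a+x\sinh a$. By lacunarity, the mean of $e^{tS}$ over a period is therefore at most $\prod\cosh(t\varepsilon_k)\le e^{t^2V/2}$. Taking $t=1/50$, we see that $\{S>V/50\}$ occupies a fraction at most $e^{-V/5000}$ of each period.

Put $r=1/\lambda_{k_1}$. Take those intervals $((i-1)r,(i+1)r)$, $i\in\mathbb Z$, which meet $\{S>V/40\}\cap[-R,R]$. Since $|S'|\le1/r$, they lie in $\{S>V/50\}$ when $V>400$. No point belongs to more than two of them. By (8),

$$\sum h_c(|I|)=O\bigl(e^{3\beta cV-V/5000}\bigr)=O\bigl(e^{-V/20000}\bigr).$$

Together with (11), this proves the lemma for large $k_1$. ∎

The last lemma concerns normal errors. From now on $\|\cdot\|$ is the supremum norm.

**Lemma 3.** *There is an absolute constant $\varepsilon_0\in(0,\frac14]$ with the following property. Let $M$ be nondecreasing, with $M(0)=0$ and $M(x)\ne0$ for $x\ne0$. Let $\sigma$ be Borel, and suppose that $|M|\le\varepsilon_0$ and $|\sigma^2-1|\le\varepsilon_0$. For a bounded Borel function $F$, a standard normal $\zeta$ and $n\ge10$, put*

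$$Q_nF(x)=EF\Bigl(x-\frac{M(x)+\sigma(x)\zeta}n\Bigr),\qquad\kappa=\|Q_nF-F\|.$$

*Then*

$$\|Q_{n-1}F-Q_nF\|\le C\kappa/n,\tag{12}$$

$$|F(x+w/n)-F(x)|\le C\kappa(1+w^2)/|M(x)|\qquad(x\ne0,\ w\in\mathbb R).\tag{13}$$

*Proof.* All implied constants in this proof are absolute. Put $z=nx$, $g(z)=F(x)$, $d(z)=M(x)$ and $s(z)=\sigma^2(x)$. Then $Q_nF(x)=(T_sg)(z-d)$. Let $A=\|T_1g-g\|$.

The function $\lambda^2e^{-\lambda^2/4}/(1-e^{-\lambda^2/2})$ is in the Schwartz class. Hence $(T_{1/2}g)''$ is the convolution of $T_1g-g$ with a fixed integrable function. Consequently the second and third derivatives of $T_vg$ are $O(A)$ for $v\ge\frac34$.

Put $y=\frac12\int_0^1(T_vg)'\,dv$. This function is bounded and continuous, and by the heat equation its distributional derivative is $T_1g-g$. It is therefore Lipschitz with constant $A$, and

$$2y=2T_1y+O(A)=\int_1^2(T_vg)'\,dv+O(A).$$

The bounds on the derivatives now give

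$$(T_vg)'(z')=2y(z)+O(A)\qquad(\tfrac34\le v\le2,\ |z'-z|\le1).\tag{14}$$

Thus $(T_sg)(z-d)=T_1g(z)-2d(z)y(z)+O(\varepsilon_0A)$. At every point, therefore,

$$|T_1g(z)-g(z)-2d(z)y(z)|\le\kappa':=\kappa+C\varepsilon_0A.\tag{15}$$

We treat (15) as a differential inequality for $y$, as is done for Stein's equation. Since $y$ is bounded, for $z>0$ we have

$$y(z)=-\int_z^\infty\exp\Bigl(-2\int_z^td\Bigr)\bigl(y'(t)-2d(t)y(t)\bigr)\,dt.$$

As $d$ is nondecreasing, $|2d(z)y(z)|\le\kappa'$. For $z<0$ the same bound follows by integrating from $-\infty$. Now (15) gives $A\le2\kappa'$. If $\varepsilon_0$ is small, we conclude that $A\le4\kappa$ and $|d(z)y(z)|\le C\kappa$.

By (14), the derivative of $(T_{\theta^2s}g)(z-\theta d)$ with respect to $\theta\in[1,n/(n-1)]$ is $O(\kappa)$. This proves (12). Taylor's formula for $T_1g$ gives $g(z+w)-g(z)=2wy(z)+O(A(1+w^2))$, which proves (13). ∎

## 4. Proofs

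We first remove the nonlinearity of $M$ by the classical linearizing change of variable. Near $0$ put

$$\varphi(x)=x\exp\int_0^x\Bigl(\frac\alpha{M(y)}-\frac1y\Bigr)dy .$$

Condition 3 gives $M'(x)=\alpha+O(|x|)$, so the integrand is bounded. We have $\varphi'M=\alpha\varphi$, and $\varphi'(x)\to\varphi'(0)=1$ as $x\to0$. For $x\neq0$ the second derivative $\varphi''=\varphi'(\alpha-M')/M$ is bounded.

Choose a small $x_0>0$ such that $\frac12\le\varphi'\le2$ and $|M|\le1$ on $[-x_0,x_0]$. Continue $\varphi$ outside this interval along its tangents. Then $\varphi'$ is Lipschitz on $\mathbb R$.

Put $W_n=a_n\varphi(X_n)$. Then $W_n\to Z$ almost surely, and $W_{n+1}=W_n+b_nD_n$ with

$$D_n=n\bigl(\varphi(X_{n+1})-\varphi(X_n)\bigr)+\alpha\varphi(X_n).$$

When $|X_n|\le x_0$, Taylor's formula gives

$$|D_n+\varphi'(X_n)Y_n|\le K(1+Y_n^2)/n,\qquad|D_n|\le2|Y_n|+4.\tag{16}$$

**Proof of Theorem 1.** Put $t_n=n^{-\alpha/2}$, let $n$ be large, and suppose that $|X_n|\le t_n$. If $|Y_n|\le1/t_n$, then (16) gives

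$$|D_n^2-Y_n^2|\le Kt_n(1+Y_n^2),\qquad |D_n|/\sqrt n\le Kt_n.$$

If $|Y_n|>1/t_n$, then $|D_n|\le6|Y_n|$. Also $|E_nD_n|\le K/n$. By Condition 4, the inequalities (4) hold with

$$\delta_n=37\,\omega(t_n)+Kt_n .$$

Fix a large $m$, and let $\tau$ be the first $n\ge m$ with $|X_n|>t_n$. For $n\ge\tau$ replace the $D_n$ by independent symmetric signs. Lemma 1 applies to the modified sequence. Its limit, whose law we call $\nu$, equals $Z$ on $\{\tau=\infty\}$. The probability of this event tends to $1$ as $m\to\infty$, so it suffices to prove the assertion for $\nu$.

We have

$$\sum_{n=m}^N\frac{\omega(t_n)^2}n\le\frac2\alpha\,\Omega(N^{-\alpha/2}).$$

If $r$ is small and $r_N>r$, then $N^{-\alpha/2}\ge r^\beta$, where $\beta=1/(1-2\alpha)$. The function $y\mapsto\Omega(e^{-y})$ is concave and vanishes at $0$, so $\Omega(r^\beta)\le\beta\,\Omega(r)$. Lemma 1 therefore gives

$$2^k\sum_{|I|=2^{-k}}\nu(I)^2\le Ke^{C\Omega(2^{-k})}\qquad(k\ge0).\tag{17}$$

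Keep these values of $K$ and $C$, and let $\Lambda>0$. For $i=1,2,\dots$ let $B_i$ be the union of the dyadic intervals $I$ with

$$|I|\le1,\qquad\Omega(|I|)\le i,\qquad\nu(I)>\Lambda e^{(C+2)i}|I|.$$

The maximal such intervals are disjoint, so $B_i$ has Lebesgue measure at most $\Lambda^{-1}e^{-(C+2)i}$. Take any finite union of them, and apply the Cauchy-Schwarz inequality and (17) at the scale of its shortest interval. Passing to the limit, we get $\nu(B_i)\le(K/\Lambda)^{1/2}e^{-i}$.

Thus $B=\bigcup B_i$ has $\nu(B)\le(K/\Lambda)^{1/2}$, and every dyadic interval of length at most $1$ satisfies

$$\nu(I\setminus B)\le\Lambda e^{C+2}h_{C+2}(|I|).$$

Any short interval is covered by two dyadic intervals whose length is between one and two times its own. Hence $\nu(A\setminus B)=0$ for every $h_{C+2}$-null Borel set $A$. Letting $\Lambda\to\infty$ proves the first assertion.

The second assertion follows from $\Omega(r)=o(\log(1/r))$. Under (3) the ratio $h_{C+2}(r)/r$ is bounded, which gives the third. ∎

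**Proof of Theorem 2.** Now $W_n=a_nX_n$ and $W_{n+1}=W_n-b_nY_n$. With Theorem 3 in view, we treat two models at once.

Put $L(x)=2+|x|^{-1/\alpha}$. The error at $x$ is $\xi\sqrt{1-u(x)}$, where $\xi$ is a symmetric sign. Independently of $\xi$, with probability $q(x)$, it is multiplied by $L(x)$; we call this a *long jump*. In the first model $q=0$. In the second,

$$q(x)=\frac{u(x)}{(1-u(x))(L(x)^2-1)},\qquad q(0)=0,\tag{18}$$

which makes the variance equal to $1$. In both models $q(x)\le\min(\frac13,|x|^{2/\alpha})$, and long jumps contribute at most $\frac43u(x)$ to the variance. So Condition 4 holds for some modulus, and $P(Z=0)=0$ by Theorem 1.

Take $c$ from Lemma 2. Let $\mathcal O_\eta$ be the set of $u\in\mathcal U(\omega)$ for which there are finitely many open intervals with $\sum h_c(|I|)<\eta$ whose union $G$ satisfies $P(Z\in G)>1-\eta$.

It suffices to show that every $\mathcal O_\eta$ is open and dense. Indeed, $\bigcap_i\mathcal O_{2^{-i}}$ is then a dense $G_\delta$ set by Baire's theorem. For $u$ in this set, with corresponding unions $G_i$, the set $\limsup G_i$ is $h_c$-null and carries $Z$.

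*Openness.* The error law is weakly continuous in $(u,x)$. By induction, the law of each $W_n$ is weakly continuous in $u$. Since $E(Z-W_n)^2\le v_n$ for all $u$, the same holds for $Z$. Hence $\mathcal O_\eta$ is open.

*Making the position determine the past.* A *node of level $n$* is a possible history of the first $n-1$ steps. Each step has four choices: the sign, and the presence or absence of a long jump. The *position* of the node is the resulting value of $X_n$. Call $u$ *$n$-free* if the nodes of levels at most $n$ have distinct nonzero positions. Every $u$ is $1$-free.

Let $u$ be $n$-free, and let $x$ be the position of a node of level $n$. Take a smooth $\psi$ with $0\le\psi\le\psi(x)=1$, supported in $\{y:|y-x|<|x|/2\}$ and vanishing at all other positions of levels at most $n$. Then

$$u+t\psi\cdot(\bar u-u)\in\mathcal U(\omega)\qquad\text{for constants }0\le t\le1,\quad 0\le\bar u\le\omega(|x|/2).$$

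Among the nodes of levels at most $n+1$, this change moves only the four children of the given node. Their positions are distinct, and each is strictly monotone in $u(x)$. So only finitely many values of $u(x)$ put a child at $0$ or at the position of another such node.

Treating the nodes of level $n$ one at a time, we can therefore make $u$ $(n+1)$-free. At each node we have two options. With small $t$ we change $u$ arbitrarily little. With $t=1$ we put $u(x)$ arbitrarily close to a prescribed value in $[0,\omega(|x|/2)]$.

*Density.* Let $\mathcal V$ be an open neighbourhood of a given $u$. We may assume that, for some $\delta>0$, membership in $\mathcal V$ depends only on the restriction of a function to $\{|x|>\delta\}$. Let $0<\eta<\frac15$. Since $Z\ne0$ almost surely, we can choose $\rho,R>0$ and then $m\ge4$ so that

$$P(2\rho<|W_m|<R-\rho)>1-\eta,\tag{19}$$

$$v_m<\eta\rho^2,\qquad R/a_m<\delta/2,\qquad\sum_{n\ge m}(R/a_n)^{2/\alpha}<\eta.\tag{20}$$

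By small changes make $u$ $m$-free, keeping $u\in\mathcal V$ and (19). The later changes will not affect the law of $W_m$.

Apply Lemma 2 to $W_m$ and the signs of the subsequent errors. Denote the resulting objects by $u_n^*$, $W_n^*$ and $G$. Call a node of level $n\ge m$ *active* if it has no long jump from time $m$ onwards and $\rho<|W_j^*|<R$ for $m\le j\le n$.

Fix $N>m$ and $\theta>0$. For $n=m,\dots,N-1$ in turn, make $u$ $(n+1)$-free. At each active node give $u$ a value within $\theta$ of $u_n^*$. At the other nodes use changes small enough to stay in $\mathcal V$.

We check that this is possible. At an active node of level $n\le N$, induction gives

$$|W_n-W_n^*|\le\theta\sum_{j<N}b_j .$$

There are finitely many such nodes, so for small $\theta$ they all satisfy $\rho<|W_n|<R$. Their positions then satisfy $\rho/a_n<|x|<\delta/2$. Thus $u_n^*\le\omega(|x|/2)$, and the change is supported in $(-\delta,\delta)$. The final function $u$ therefore belongs to $\mathcal V$.

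By (19), (20) and Kolmogorov's inequality, $\rho<|W_n^*|<R$ holds for all $n\ge m$ outside an event of probability $2\eta$. By (20), a long jump from an active node before time $N$ has probability less than $\eta$. So outside an event of probability $4\eta$ we have $W_\infty^*\in G$ and

$$|Z-W_\infty^*|\le\theta\sum_{j<N}b_j+|Z-W_N|+|W_\infty^*-W_N^*|.$$

The last two terms have second moments at most $v_N$. The open set $G$ and the law of $W_\infty^*$ do not depend on $N$ or $\theta$. Taking $N$ large and then $\theta$ small gives $P(Z\in G)>1-5\eta$. Hence $\mathcal V$ meets $\mathcal O_{5\eta}$. This proves the assertion in both models. ∎

**Proof of Theorem 3.** Apply the preceding proof to the model (18), with the modulus $\tilde\omega(t)=\frac12\omega(1/L(t))$. For $t\le1$ we have $1/L(t)\ge t^{1/\alpha}/3$. The corresponding integral therefore satisfies

$$\tilde\Omega(r)\ge\frac\alpha4\bigl(\Omega(r)-\Omega(\tfrac13)\bigr).$$

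So (3) fails for $\tilde\omega$, and we obtain $u\in\mathcal U(\tilde\omega)$ for which $Z$ is carried by an $h_{c\alpha/4}$-null set.

An error of absolute value greater than $1$ is a long jump. Its size is at most $L(x)$, and long jumps contribute at most $\frac43u(x)\le\omega(1/L(x))$ to the variance. If the size exceeds $1/t$, this contribution is at most $\omega(t)$. This gives Condition 4. The same bound gives the assertion about the logarithmic moment. ∎

**Proof of Theorem 4.** Write $Y_n=\sigma(X_n)\zeta_n$ with independent standard normal $\zeta_n$. Condition 4 holds for some modulus, so $P(Z=0)=0$.

Take $x_0$ so small that, on $[-x_0,x_0]$, the function $M$ is increasing, $|M|\le\varepsilon_0$ and $|\sigma^2-1|\le\varepsilon_0$. Let $\tilde M,\tilde\sigma$ be the continuations of these restrictions by their endpoint values. Let $Q_j$ be the corresponding operators of Lemma 3.

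Fix a Lipschitz function $\chi$ with values in $[0,1]$, supported in a set $\{2\rho\le|w|\le R-\rho\}$ with $\rho>0$. Take $m$ with $a_mx_0/2>R$, and let $\tau$ be the first $n\ge m$ with $|X_n|>x_0$. Then $|W_\tau|>R$ if $\tau<\infty$. Put $\bar W_n=W_{n\wedge\tau}$ and $\bar Z=\lim\bar W_n$. By (16) and Doob's inequality,

$$E\sup_{j\ge n}(\bar W_j-\bar W_n)^2\le Kv_n\qquad(n\ge m).\tag{21}$$

Since $P(\tau=\infty)\to1$ as $m\to\infty$, and $\chi$ is arbitrary, it suffices to prove that

$$\nu(A)=E[\chi(\bar Z);\ \bar Z\in A]$$

is absolutely continuous.

Call a sequence of random variables $\eta_n$ *negligible* if

$$E[\chi(\bar W_n)\min(1,|\eta_n|)]=O(n^{-\delta})\quad\text{for some }\delta>0.$$

By (21), in proving negligibility we may stop the process at the first $j\ge n$ with $|\bar W_j|\notin[\rho,R]$. Before that time we have $j<\tau$, and both $|X_j|$ and $|M(X_j)|$ are of exact order $j^{-\alpha}$.

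*The future variance is nearly known at time $n$.* Let $n$ be large and $l=\lceil n^{1+\theta}\rceil$, where $\theta>0$ will be chosen below. Define

$$F_l=0,\qquad F_j=b_j^2\tilde\sigma^2+Q_jF_{j+1},\qquad\Delta_j=F_j-F_{j+1}\qquad(n\le j<l).$$

Put $\kappa_j=\|Q_jF_{j+1}-F_{j+1}\|$. Then $\kappa_j\le\|\Delta_j\|+2b_n^2$, and for $n<j<l$,

$$\Delta_{j-1}=(b_{j-1}^2-b_j^2)\tilde\sigma^2+Q_{j-1}\Delta_j+(Q_{j-1}-Q_j)F_{j+1}.$$

Since $b_{j-1}^2-b_j^2\le Cb_n^2/j$, inequality (12) gives

$$\|\Delta_{j-1}\|+b_n^2\le(1+C/j)(\|\Delta_j\|+b_n^2).$$

As $\|\Delta_{l-1}\|\le2b_n^2$, we obtain $\kappa_j\le Cb_n^2(l/n)^C$.

Up to the stopping time, $\sum_{i=n}^{j-1}b_i^2\tilde\sigma^2(X_i)+F_j(X_j)$ is a martingale. By (13), its $j$-th increment has conditional variance at most $K\kappa_j^2j^{2\alpha}$. The sum of these variances is at most $Kv_n^2n^{2\alpha-1}(l/n)^C$. Fix $\theta$ with $C\theta<1-2\alpha$, and put

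$$V_n=\sum_{j=n}^{l-1}b_j^2\tilde\sigma^2(X_j),\qquad\bar V_n=F_n(X_n).$$

Then $(V_n-\bar V_n)/v_n$ is negligible. The variable $\bar V_n$ is $\mathcal F_n$-measurable, and $\bar V_n\ge\frac34(v_n-v_l)\ge v_n/4$ for large $n$.

*Approximation by a normal mixture.* The sequence

$$\frac1{r_n}\Bigl(\bar Z-\bar W_n+\sum_{j=n}^{l-1}b_j\tilde\sigma(X_j)\zeta_j\Bigr)$$

is negligible. To see this, note that before stopping the variables $(1-\varphi'(X_j))Y_j$ are martingale differences of variance $O(n^{-2\alpha})$. The remainders in (16) contribute $O(\sum_{j\ge n}b_j/j)=O(r_n/\sqrt n)$ in $L^1$. By (21), the part after time $l$ is $O(r_l)$ in $L^2$.

Regard the $\zeta_j$ as increments of a Brownian motion, enlarging the probability space. The Dambis-Dubins-Schwarz theorem gives a Brownian motion $B$, independent of $\mathcal F_n$, with

$$-\sum_{j=n}^{l-1}b_j\tilde\sigma(X_j)\zeta_j=B(V_n).$$

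For $0<\varepsilon<\frac14$, the expected maximum of $|B(t)-B(\bar V_n)|$ over $|t-\bar V_n|\le\varepsilon v_n$ is at most $C\sqrt\varepsilon\,r_n$. Taking for $\varepsilon$ a small negative power of $n$, we see that $(B(V_n)-B(\bar V_n))/r_n$ is negligible. Hence so is $(\bar Z-Z_n)/r_n$, where $Z_n=\bar W_n+B(\bar V_n)$.

*Convergence of the densities.* The measure $E[\chi(\bar W_n);\ Z_n\in\cdot\,]$ is a mixture, of total mass at most $1$, of normal laws with variances at least $v_n/4$. Its density $p_n$ therefore satisfies $\int|p_n'|\le2/r_n$. By negligibility and (21), there is a $\delta>0$ such that

$$\Bigl|\int gp_n-\int g\,d\nu\Bigr|\le\frac{Kn^{-\delta}}\varepsilon\tag{22}$$

whenever $0<\varepsilon\le1$, $|g|\le1$, and $g$ has Lipschitz constant at most $1/(\varepsilon r_n)$.

Given any Borel function $g$ with $|g|\le1$, replace it by its moving average over intervals of radius $\varepsilon r_n$. This changes $\int gp_n$ and $\int gp_{2n}$ by $O(\varepsilon)$, and (22) applies to the average for both indices. With $\varepsilon=n^{-\delta/2}$ we get

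$$\int|p_n-p_{2n}|=O(n^{-\delta/2}).$$

Thus $p_{2^i}$ converges in $L^1$. By (22), its limit is a density of $\nu$. ∎
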